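\documentclass{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage{palatino}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\htheta}{\widehat{\theta}}
\newcommand{\btheta}{\bar{\theta}}
\newcommand{\Err}{\mathcal{E}_t}

\begin{document}

\title{A short proof for statistical inference using SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a one-page proof of the theorem of Li, Liu, Kyrillidis and Caramanis that the rescaled average of stochastic gradient descent (SGD) iterates, \emph{with a fixed step size}, recovers the covariance of an $M$-estimator. The proof consists of one short induction and one telescoping sum. Its only tools are conditioning and the triangle and Cauchy--Schwarz inequalities. The original bound is obtained whenever its right-hand side stays bounded, and an example shows that it can fail for larger step sizes.
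\end{abstract}

\section{Introduction}

Confidence intervals for an $M$-estimator are built from a matrix $H^{-1}GH^{-1}$, where $H$ is the Hessian of the risk and $G$ is the covariance of a sampled gradient. Forming this matrix is expensive in high dimensions. Li, Liu, Kyrillidis and Caramanis \cite{LLKC18} proposed to read it off the fluctuations of SGD. Their main theorem says that the average of $t$ iterates with step size $\eta$, centered at the minimizer and multiplied by $\sqrt t$, has second moment $H^{-1}GH^{-1}$ up to an error of order $\sqrt\eta+\sqrt{1/(t\eta)+t\eta^2}$.

A proof has two tasks: to relate the average to the gradient noise, and to bound the fourth moment of the iterates, which controls the nonlinear part of the gradient. For the first, a one-line identity is available from Moulines and Bach \cite{MB11}, and we use it. The second is where the work lies. Earlier arguments expand the fourth power of an SGD step and absorb the mixed terms, or invoke a smoothness inequality for $L^q$ norms. They then solve the resulting recursion.

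We need none of these steps. \emph{Once the term quadratic in the stochastic gradient is set aside, the squared distance to the minimizer is affine in that gradient, so squaring a binomial suffices.} This shows directly that SGD never leaves a ball in $L^4$ of radius $O(\sqrt\eta)$, and that one fact bounds every error term.

\paragraph{Outline and main contributions:}
Section~\ref{sec:inference} fixes the setting. Section~\ref{sec:sgd} states the theorem under the original assumptions, explains the idea of the proof, and determines the range of step sizes in which the bound is valid. Section~\ref{sec:related} compares the argument with earlier ones and says which parts are borrowed. The complete proof, with explicit constants, is Appendix~\ref{app:main}. It relies on no result about SGD from the literature.

\section{Statistical inference for $M$-estimators}
\label{sec:inference}

Let $f_i:\Real^p\to\Real$ be the loss on the $i$-th of $n$ observations. The $M$-estimator $\htheta$ minimizes
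\[
f(\theta)=\frac1n\sum_{i=1}^n f_i(\theta).
\]
Let $g_s(\theta)$ be a stochastic gradient of $f$, and put
\[
H=\nabla^2f(\htheta),\qquad G=\Exp\big[g_s(\htheta)g_s(\htheta)^\top\big].
\]
If $g_s=\nabla f_i$ for a uniformly random $i$, then $\frac1nH^{-1}GH^{-1}$ is the usual sandwich estimate of the covariance of $\htheta$.

The data are held fixed throughout, so expectations refer to the randomness of the algorithm. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|X\|_{L^q}=(\Exp\|X\|^q)^{1/q}$.

\section{Statistical inference using SGD}
\label{sec:sgd}

The iterates and their average are
\begin{equation}\label{eq:sgd}
\theta_{k+1}=\theta_k-\eta\,g_s(\theta_k),\qquad \btheta_t=\frac1t\sum_{k=1}^t\theta_k.
\end{equation}
Each step draws a fresh stochastic gradient. The conditions on $g_s$ below therefore apply to $g_s(\theta_k)$ given the whole past $\theta_1,\dots,\theta_k$. The inference procedure of \cite{LLKC18} treats rescaled averages as bootstrap replicates, and the quantity to be bounded is
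\[
\Err=\Big\|\,t\,\Exp\big[(\btheta_t-\htheta)(\btheta_t-\htheta)^\top\big]-H^{-1}GH^{-1}\Big\|.
\]

\subsection{Theoretical guarantees}

The assumptions below and the bound \eqref{eq:original} are those of \cite[Theorem 1]{LLKC18}.

\begin{theorem}\label{thm:main}
Let $f$ be convex and differentiable, with minimizer $\htheta$ and Hessian $H$ at $\htheta$. Suppose that, for all $\theta\in\Real^p$,
\begin{itemize}[leftmargin=1.2cm,itemsep=1pt]
\item[$(F_1)$] $(\theta-\htheta)^\top\nabla f(\theta)\ge\alpha\|\theta-\htheta\|^2$, where $\alpha>0$,
\item[$(F_2)$] $\|\nabla f(\theta)\|\le L\|\theta-\htheta\|$,
\item[$(F_3)$] $\|\nabla f(\theta)-H(\theta-\htheta)\|\le E\|\theta-\htheta\|^2$,
\item[$(F_4)$] the eigenvalues of $H$ lie in $[\lambda_L,\lambda_U]$, where $\lambda_L>0$,
\item[$(G_1)$] $\Exp[g_s(\theta)\mid\theta]=\nabla f(\theta)$,
\item[$(G_2)$] $\Exp[\|g_s(\theta)\|^2\mid\theta]\le A\|\theta-\htheta\|^2+B$,
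\item[$(G_3)$] $\Exp[\|g_s(\theta)\|^4\mid\theta]\le C\|\theta-\htheta\|^4+D$,
\item[$(G_4)$] $\big\|\Exp[g_s(\theta)g_s(\theta)^\top\mid\theta]-G\big\|\le\sum_{j=1}^4A_j\|\theta-\htheta\|^j$.
\end{itemize}
Let $\|\theta_1-\htheta\|^2\le c_0\eta$, and set
\[
\sigma=(C+D)^{1/4},\qquad K=\max\{c_0,\ 4\alpha,\ 2\sigma^2/\alpha\}.
\]
Then, for every $0<\eta\le1/K$ and every $t\ge1$,
\begin{equation}\label{eq:all}
\Err\lesssim\sqrt\eta+\sqrt{\tfrac1{t\eta}+E^2t\eta^2}+E^2t\eta^2,
\end{equation}
with a constant depending only on $c_0,\alpha,L,\lambda_L,C,D,A_1,\dots,A_4$. In particular, for any fixed $\kappa>0$ and all step sizes $\eta\le\min\{1/K,\kappa/\sqrt t\}$,
\begin{equation}\label{eq:original}
\Err\lesssim\sqrt\eta+\sqrt{\tfrac1{t\eta}+t\eta^2},
\end{equation}
where the constant now also depends on $E$ and $\kappa$.
\end{theorem}

The proof is in Appendix~\ref{app:main}; see \eqref{eq:explicit} for a version with explicit constants.

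\medskip
\emph{Discussion.}
In \cite{LLKC18}, \eqref{eq:original} is asserted for sufficiently small $\eta$. The step size there shrinks with $t$, and the intended regime is $t\eta\to\infty$, $t\eta^2\to0$. Theorem~\ref{thm:main} covers this regime, and every other one in which the right-hand side of \eqref{eq:original} stays bounded. If instead one reads ``sufficiently small'' as a threshold independent of $t$, then \eqref{eq:original} is false (Section~\ref{sec:example}), and \eqref{eq:all} is its corrected form.

For linear regression we may take $E=0$. Then \eqref{eq:all} gives $\sqrt\eta+1/\sqrt{t\eta}$ for all $t$, which is the bound of \cite[Corollary 2]{LLKC18}.

The proof does not use $(G_2)$, the bound $\lambda_U$, convexity, or the fact that $f$ is a finite sum. It also allows a random starting point with $\|\theta_1-\htheta\|_{L^4}^2\le c_0\eta$.

\subsection{Intuitive interpretation via an invariant ball}

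This subsection is motivation only. Write $\Delta_k=\theta_k-\htheta$ and $g_k=g_s(\theta_k)$. The stochastic gradients add up to $(\Delta_1-\Delta_{t+1})/\eta$. If the iterates stay within $O(\sqrt\eta)$ of $\htheta$ and $t\eta$ is large, this sum is negligible on the scale $\sqrt t$. Each $g_k$ is $H\Delta_k$ plus noise, up to a remainder of order $\|\Delta_k\|^2$. Thus $H\sum_k\Delta_k$ must nearly cancel the accumulated noise, whose covariance is about $tG$.

To bound the remainder in $L^2$, we need $\Delta_k$ in $L^4$, that is, $\|\Delta_k\|^2$ in $L^2$. Consider
\[
\|\Delta_{k+1}\|^2=\underbrace{\|\Delta_k\|^2-2\eta\,\Delta_k^\top g_k}_{\text{affine in }g_k}\;+\;\eta^2\|g_k\|^2,
\]
and suppose that $\|\Delta_k\|^2$ has $L^2$ norm $K\eta$. The drift in the affine part lowers this norm by an amount of order $K\eta^2$. The last term raises it by $O(\eta^2)$, even under the triangle inequality. For large $K$ the drift wins, so the products of the last term with the others never have to be examined.

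\subsection{Larger step sizes}
\label{sec:example}

The last term of \eqref{eq:all} comes from the squared bias of the average, and it cannot be dropped. Take $p=1$, $n=2$, and
\begin{equation}\label{eq:example}
f(\theta)=\tfrac12\theta^2+\theta-\arctan\theta,\qquad f_1(\theta)=f(\theta)+\theta,\qquad f_2(\theta)=f(\theta)-\theta.
\end{equation}
Let $g_s=f_i'$ for a uniformly random $i\in\{1,2\}$, and start at $\theta_1=0$.

\begin{proposition}\label{prop:example}
Problem \eqref{eq:example} satisfies the assumptions of Theorem~\ref{thm:main}. There is $\eta_0>0$ such that
\[
\Err\ge\tfrac1{16}t\eta^2-1\qquad\text{for all }0<\eta\le\eta_0\text{ and }t\ge\eta^{-2}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:example}. In this range the right-hand side of \eqref{eq:original} is $O(\sqrt{t\eta^2})$. Hence \eqref{eq:original} fails for this problem along every sequence with $\eta\le\eta_0$ and $t\eta^2\to\infty$, and the condition $\eta=O(1/\sqrt t)$ is the weakest possible.

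\section{Related work}
\label{sec:related}

\emph{The original proof:}
The argument in \cite{LLKC18} solves two recursions, for the second and the fourth moment. It then unrolls SGD in powers of $I-\eta H$, sums matrix geometric series, rearranges a double sum, and estimates four pieces. Our proof has one induction and two pieces, with no matrix powers or series. The final comparison of the noise covariance with $G$ follows \cite{LLKC18}. We also avoid a gap: the fourth moment recursion in their Lemma 2 has factor $1-(4\alpha-3B)\eta+O(\eta^2)$, which contracts only under the unstated condition $3B<4\alpha$.

\medskip
\emph{Connection with iterate averaging:}
Comparing averaged iterates with the averaged noise goes back to Ruppert \cite{Rup88} and Polyak and Juditsky \cite{PJ92}. We take the telescoping form \eqref{eq:telescope} of this comparison from Moulines and Bach \cite{MB11}. Its closest use is by Sheshukova et al.\ \cite[eq.~(30) and Theorem 3]{SBD+25}, who bound the root mean squared error of constant step size averages, with remainders of the same orders as ours. They assume strong convexity and a co-coercivity condition. The fourth moment bound enters their theorem as a separate hypothesis, for which they refer to \cite{DDB20}.

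\medskip
\emph{Connection with moment bounds for SGD:}
Bounds like Lemma~\ref{lem:ball} are well known; see \cite{MB11,DDB20,YBVE21}. Our contribution is the way it is proved. The usual method expands the fourth power and bounds the mixed terms one by one. Bach \cite{Bac14} also takes $L^q$ norms of a summed inequality for the squared distance, using bounded gradients and the Burkholder--Rosenthal--Pinelis inequality. The most economical treatment we know is that of Li, Lou, Schmidt-Hieber and Wu \cite[Lemma 2 and Proposition 1]{LLSW25}. They first establish a vector version of an inequality of Rio \cite{Rio09}, which in the relevant case reads
\[
\|X+Y\|_{L^4}^2\le\|X\|_{L^4}^2+2\|X\|_{L^4}^{-2}\,\Exp\big[\|X\|^2X^\top Y\big]+3\|Y\|_{L^4}^2.
\]
From it they derive a recursion for $\|\Delta_k\|_{L^4}^2$, assuming strong convexity and stochastically Lipschitz gradients.

We know of no other complete proof of Theorem~\ref{thm:main} under its own assumptions. The shortest one we can assemble from the literature proves the inequality above, adapts that recursion to $(F_1)$ and $(G_3)$, solves it, and then telescopes. Lemma~\ref{lem:ball} replaces the first three steps by the square of a binomial and one triangle inequality. Its induction hypothesis also bounds the stochastic gradient by a constant in $L^4$, so the dependence of the noise on the iterate need not be tracked.

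\medskip
\emph{Connection with the bias of constant step size SGD:}
The bias of order $\eta$ behind Proposition~\ref{prop:example} is known. Dieuleveut, Durmus and Bach \cite{DDB20} compute its leading term, and Keslin and Wu \cite{KW26} exhibit the drift it causes when $\eta$ is of order $1/\sqrt t$. Our example only gives a direct check that it limits the range of \eqref{eq:original}.

{\small
\begin{thebibliography}{LLSW25}

\bibitem[Bac14]{Bac14}
F.~Bach. Adaptivity of averaged stochastic gradient descent to local strong convexity for logistic regression. \emph{Journal of Machine Learning Research}, 15, 2014.

\bibitem[DDB20]{DDB20}
A.~Dieuleveut, A.~Durmus, and F.~Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. \emph{Annals of Statistics}, 48(3), 2020. arXiv:1707.06386.

\bibitem[KW26]{KW26}
J.~Keslin and W.~B. Wu. Strong Gaussian approximation of constant learning rate SGD: bias and trajectory inference. arXiv:2610.14567, 2026.

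\bibitem[LLKC18]{LLKC18}
T.~Li, L.~Liu, A.~Kyrillidis, and C.~Caramanis. Statistical inference using SGD. In \emph{AAAI}, 2018. arXiv:1705.07477.

\bibitem[LLSW25]{LLSW25}
J.~Li, Z.~Lou, J.~Schmidt-Hieber, and W.~B. Wu. Statistical guarantees for high-dimensional stochastic gradient descent. In \emph{NeurIPS}, 2025. arXiv:2510.12013.

\bibitem[MB11]{MB11}
E.~Moulines and F.~Bach. Non-asymptotic analysis of stochastic approximation algorithms for machine learning. In \emph{NIPS}, 2011.

\bibitem[PJ92]{PJ92}
B.~T. Polyak and A.~B. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM Journal on Control and Optimization}, 30(4), 1992.

\bibitem[Rio09]{Rio09}
E.~Rio. Moment inequalities for sums of dependent random variables under projective conditions. \emph{Journal of Theoretical Probability}, 22, 2009.

\bibitem[Rup88]{Rup88}
D.~Ruppert. Efficient estimations from a slowly convergent Robbins--Monro process. Technical report, Cornell University, 1988.

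\bibitem[SBD+25]{SBD+25}
M.~Sheshukova, D.~Belomestny, A.~Durmus, E.~Moulines, A.~Naumov, and S.~Samsonov. Nonasymptotic analysis of stochastic gradient descent with the Richardson--Romberg extrapolation. In \emph{ICLR}, 2025. arXiv:2410.05106.

\bibitem[YBVE21]{YBVE21}
L.~Yu, K.~Balasubramanian, S.~Volgushev, and M.~A. Erdogdu. An analysis of constant step size SGD in the non-convex regime: asymptotic normality and bias. In \emph{NeurIPS}, 2021. arXiv:2006.07904.

\end{thebibliography}
}

\newpage
\appendix

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

Write $\Delta_k=\theta_k-\htheta$ and $g_k=g_s(\theta_k)$. The choice of $K$ gives $4\alpha\eta\le K\eta\le1$ and $2\sigma^2\le\alpha K$.

\begin{lemma}\label{lem:ball}
For all $k\ge1$, we have $\|\Delta_k\|_{L^4}^2\le K\eta$ and $\|g_k\|_{L^4}\le\sigma$.
\end{lemma}

\begin{proof}
For each $k$, the first bound implies the second, by $(G_3)$ and $K\eta\le1$. The first holds for $k=1$; assume it for $k$. Write $\|\Delta_{k+1}\|^2=U+\eta^2\|g_k\|^2$, where $U=\|\Delta_k\|^2-2\eta\Delta_k^\top g_k$. By $(G_1)$, then $(F_1)$ and Cauchy--Schwarz,
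\begin{align*}
\Exp[U^2]&=\Exp\|\Delta_k\|^4-4\eta\,\Exp\big[\|\Delta_k\|^2\Delta_k^\top\nabla f(\theta_k)\big]+4\eta^2\,\Exp\big[(\Delta_k^\top g_k)^2\big]\\
&\le(1-4\alpha\eta)(K\eta)^2+4\eta^2(K\eta)\sigma^2\;\le\;(1-2\alpha\eta)(K\eta)^2.
\end{align*}
Hence $\|\Delta_{k+1}\|_{L^4}^2\le\|U\|_{L^2}+\eta^2\sigma^2\le(1-\alpha\eta)K\eta+\eta^2\sigma^2\le K\eta$.
\end{proof}

Split $g_k=H\Delta_k+r_k+e_k$, where $r_k=\nabla f(\theta_k)-H\Delta_k$ and $e_k=g_k-\nabla f(\theta_k)$. Since $\eta\sum_{k=1}^tg_k=\Delta_1-\Delta_{t+1}$,
\begin{equation}\label{eq:telescope}
\sqrt t\,H(\btheta_t-\htheta)=
\underbrace{\frac{\Delta_1-\Delta_{t+1}}{\eta\sqrt t}-\frac1{\sqrt t}\sum_{k=1}^tr_k}_{W}
\;-\;\underbrace{\frac1{\sqrt t}\sum_{k=1}^te_k}_{M}.
\end{equation}
Lemma~\ref{lem:ball} and $(F_3)$ give $\|\Delta_k\|_{L^2}\le\sqrt{K\eta}$ and $\|r_k\|_{L^2}\le EK\eta$, so
\[
\|W\|_{L^2}\le\delta:=2\sqrt{K/(t\eta)}+KE\eta\sqrt t.
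\]
By $(G_1)$, each $e_k$ has mean zero given the past. Cross terms therefore vanish, and
\[
\Exp[MM^\top]=\frac1t\sum_{k=1}^t\Exp\big[g_kg_k^\top-\nabla f(\theta_k)\nabla f(\theta_k)^\top\big].
\]
Taking the trace gives $\|M\|_{L^2}\le\sigma$. Lemma~\ref{lem:ball} also gives $\Exp\|\Delta_k\|^j\le(K\eta)^{j/2}\le\sqrt{K\eta}$ for $1\le j\le4$. Thus, by $(G_4)$ and $(F_2)$,
\[
\big\|\Exp[MM^\top]-G\big\|\le A_*\sqrt{K\eta},\qquad A_*:=A_1+A_2+A_3+A_4+L^2.
\]
Now $\Err=\big\|H^{-1}\big(\Exp[(W-M)(W-M)^\top]-G\big)H^{-1}\big\|$. Expanding, and using $(F_4)$ and $\|\Exp[XY^\top]\|\le\|X\|_{L^2}\|Y\|_{L^2}$, we obtain
\begin{equation}\label{eq:explicit}
\Err\le\lambda_L^{-2}\big(A_*\sqrt{K\eta}+2\sigma\delta+\delta^2\big).
\end{equation}

If $t\eta\ge1$, then $\delta^2\lesssim1/\sqrt{t\eta}+E^2t\eta^2$, and \eqref{eq:explicit} gives \eqref{eq:all}. If $t\eta<1$, we use $\|\btheta_t-\htheta\|_{L^2}^2\le K\eta$ from Lemma~\ref{lem:ball} and $\|G\|\le\sigma^2$ from $(G_3)$. These give $\Err\le K+\sigma^2/\lambda_L^2\lesssim1/\sqrt{t\eta}$, so \eqref{eq:all} holds again. Finally, $\eta\le\kappa/\sqrt t$ implies $t\eta^2\le\kappa\sqrt{t\eta^2}$, which turns \eqref{eq:all} into \eqref{eq:original}. \hfill$\blacksquare$

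\subsection{Proof of Proposition \ref{prop:example}}
\label{app:example}

We have $f'(\theta)=\theta+r(\theta)$ with $r(\theta)=\theta^2/(1+\theta^2)$, and $g_s(\theta)=f'(\theta)\pm1$ with a fair random sign. The function $r$ satisfies
\[
|r'(\theta)|\le1,\qquad 0\le r(\theta)\le\min\{|\theta|/2,\ \theta^2\},\qquad r(\theta)\ge\theta^2-\theta^4.
\]
So $f$ is convex, $\htheta=0$, $H=G=1$, and $(F_1)$--$(F_4)$ hold with $\alpha=\frac12$, $L=\frac32$, $E=1$. Condition $(G_1)$ is clear. Conditions $(G_2)$--$(G_4)$ follow from $(F_2)$, since $\Exp[g_s(\theta)^2]=f'(\theta)^2+1$ and $\Exp[g_s(\theta)^4]\le8f'(\theta)^4+8$.

Let $\eta\le1/K$. Squaring the update in \eqref{eq:sgd} and using $\theta f'(\theta)\le\frac32\theta^2$ gives
\[
\Exp[\theta_{k+1}^2]\ge(1-3\eta)\,\Exp[\theta_k^2]+\eta^2.
\]
Sum this over $k\le t$. As $\theta_1=0$ and $\Exp[\theta_{t+1}^2]\le K\eta$ by Lemma~\ref{lem:ball}, we get
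\[
\frac1t\sum_{k=1}^t\Exp[\theta_k^2]\ge\frac\eta3-\frac K{3t}.
\]
Next take expectations in \eqref{eq:telescope}. With $r(\theta)\ge\theta^2-\theta^4$ and Lemma~\ref{lem:ball}, this yields
\[
-\Exp[\btheta_t]=\frac1t\sum_{k=1}^t\Exp[r(\theta_k)]+\frac{\Exp[\theta_{t+1}]}{t\eta}
\ge\frac\eta3-\frac K{3t}-K^2\eta^2-\frac{\sqrt K}{t\sqrt\eta}.
\]
For $t\ge\eta^{-2}$, the last three terms are $O(\eta^{3/2})$, uniformly in $t$. Hence $-\Exp[\btheta_t]\ge\eta/4$ once $\eta$ is small enough, and
\[
\Err\ge t\,\big(\Exp[\btheta_t]\big)^2-1\ge\tfrac1{16}t\eta^2-1.
\]
\hfill$\blacksquare$

\end{document}
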